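# Size Lower Bounds for Optimality-Preserving Constant Folding in Jacobian Accumulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobian of a numerical program can be accumulated by eliminations on its linearized computational graph. Linear operations give constant edge labels, whose products can be formed at compile time. Naumann and Utke proposed to shrink the graph by such constant folding while preserving the least number of run-time multiplications achievable by face elimination.

We ask how small the folded graph can be made when $k$ variable edges feed a linear block with $k$ outputs and constant labels greater than 1. We construct a block in which $2^{\Omega(k)}$ vertices survive every folding that preserves optimality no matter which variable edges share an input. This bound is unconditional and applies to all folding rules that inspect only the block.

For polynomial-time optimality-preserving folding algorithms that see the whole graph, we rule out size $2^{o(k)}$ under the exponential time hypothesis, and size polynomial in $k$ if $\mathrm P\ne\mathrm{NP}$. The latter holds even if the optimal cost $C$ may rise to $C+C^{1-\varepsilon}$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time encoding with $k^{O(1)}$ bits preserves whether $C$ is at most a given bound. These conditional results hold for functions of one variable.

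**Key words.** Jacobian accumulation, constant folding, face elimination, kernelization

**AMS subject classifications.** 65D25, 68Q17, 90C27

## 1. The Problem

Let $f:\mathbb R^n\to\mathbb R^m$ be given by a numerical program. Automatic differentiation represents the program by a directed acyclic graph (DAG) labeled with local partial derivatives. The Jacobian is obtained by eliminations on this graph, each an application of the chain rule [9]. A product of two constant labels costs nothing at run time. Naumann and Utke [19] proposed to form such products first, so that the expensive search for a good elimination sequence runs on a smaller graph. This preprocessing is *optimality preserving* if it does not raise the minimum number of run-time multiplications.

Not every constant product is harmless. Consider

$$v=\sum_{s=1}^k a_s\,g_s(x),\qquad y_t=b_t\,v\quad(t=1,\dots,k),$$

with nonlinear $g_s$ and constants $a_s,b_t>1$. If $v$ is kept, $2k$ multiplications give the Jacobian. Eliminating $v$ is free, but afterwards each of the $k^2$ constants $b_ta_s$ must be multiplied by a variable label. Some linear structure therefore has to stay, and the local rules of [19] do leave constant edges behind. Could better rules always reach a graph of size polynomial in the number of nonlinear operations, inputs and outputs?

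There is reason to expect so. On single-expression-use graphs with variable labels, the optimal cost is determined by minimum vertex separators [18]. Separators can be preserved in polynomial size. He, Li and Wahlström [10], improving on Kratsch and Wahlström [13], reduce any DAG with $k$ terminals to $O(k^2)$ vertices by vertex eliminations, keeping all minimum vertex cuts between sets of terminals.

We show that the cost of Jacobian accumulation behaves differently. As in [19], the cost is the number of variable multiplications in a best face elimination sequence. Our graphs have $k$ variable edges followed by a linear block with $k$ outputs.

1. Optimality-preserving folding rules that inspect only the block must sometimes leave $2^{\Omega(k)}$ vertices (Theorem 1).
2. A polynomial-time optimality-preserving folding algorithm that inspects the whole graph cannot guarantee size $2^{o(k)}$ under the exponential time hypothesis (ETH). If $\mathrm P\neq\mathrm{NP}$, it cannot guarantee polynomial size even when the optimum $C$ may rise by $C^{1-\varepsilon}$ (Theorem 2).
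3. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, the decision problem has no polynomial compression in $k$ of any kind (Theorem 3).

Earlier lower bounds concern finding a good elimination sequence. Naumann [17] proved NP-completeness using algebraic dependences among the labels. For vertex elimination with independent labels, Bentert et al. [1] proved NP-completeness and Crane et al. [4] gave approximation lower bounds. Further optimality-preserving rules appear in [1, 15]. We know of no earlier superpolynomial lower bound on the size that such rules can reach.

Several of our tools are borrowed. Representing a number by the place where a path is cut, and comparing numbers through edges between paths, comes from hardness proofs for directed multicut [12, 20]. Other cut problems are known to be incompressible [5], and capacitated cut sparsifiers can require exponential size [14]. The pruned self-reduction in Section 4.2 goes back to Berman [2]; related arguments for kernels appear in [3, 6]. The new ingredient is a family of linear blocks whose optimal face elimination cost can be determined exactly, and in which a single retained vertex must record $\Omega(k)$ independent choices.

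Section 2 fixes the model. Section 3 constructs the blocks and determines their cost. Section 4 derives the three theorems, and Section 5 discusses their scope.

## 2. Background

### 2.1. Elimination Methods

Let $G$ be a linearized computational graph, with no restriction on in-degrees. *Front elimination* of an edge $(u,v)$ multiplies its label by that of each edge $(v,w)$ and adds the product to $(u,w)$, creating this edge if necessary. It then deletes $(u,v)$. *Back elimination* is the mirror image. An intermediate vertex that loses all its incoming or all its outgoing edges is deleted. *Vertex elimination* of $v$ front eliminates all edges into $v$.

Face elimination [16] acts on the directed line graph of $G$. This graph has a labeled *intermediate* vertex for each edge of $G$, a start vertex for each input, and an end vertex for each output. Its edges join objects that are consecutive in $G$. A *face* is an edge $(i,j)$ between intermediate vertices. It is eliminated in three steps.

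1. The product of the labels of $i$ and $j$ is added to a vertex $h$ that has the same predecessors as $i$ and the same successors as $j$. If there is none, $h$ is created.
2. The edge $(i,j)$ is deleted.
3. Each of $i$ and $j$ is deleted if it has no predecessor or no successor. Otherwise, if another vertex has the same predecessors and successors, the two are merged and their labels added.

A sequence is *complete* if it leaves no face. We use two facts from [16]. Every sequence of edge or face eliminations is finite. Every edge elimination can be carried out as a group of face eliminations forming the same products.

Following [19], a label is *trivial* if it is identically $\pm1$, and *variable* if it depends on the inputs. A multiplication is *variable* if one factor is variable and the other is not trivial. We write $\operatorname{opt}(G)$ for the least number of variable multiplications in a complete face elimination sequence.

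### 2.2. Linear Blocks and Foldings

A *linear block* is a DAG $H$ without isolated vertices whose labels are constants greater than 1. All our blocks have $k$ sources and $k$ sinks, and we label every edge with 2.

An *input map* $\iota$ assigns an independent variable to each source. The graph $G(H,\iota)$ adds a variable edge $(\iota(s),s)$ for each source $s$, and its outputs are the sinks of $H$. For definiteness, number the sources $1,\dots,k$ and let source $s$ compute $\exp(s\cdot\iota(s))$. If all sources are fed by one input $x$, we write $G(H)$.

An intermediate vertex of the line graph starts with the *tail* and *head* of its edge. Give a start vertex its input as head, and an end vertex its output as tail. When $(i,j)$ is eliminated, a newly created $h$ receives the tail of $i$ and the head of $j$. By induction:

- along every edge of the line graph, the head of the first vertex is the tail of the second;
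- every intermediate vertex has a predecessor and a successor, because $h$ replaces a deleted $i$ or $j$ for its remaining neighbors.

Hence an absorbing vertex $h$ also has the tail of $i$ and the head of $j$, and merged vertices have equal tails and equal heads. A label is a positive combination of variable labels if its tail is an input, and a constant greater than 1 otherwise. Thus **eliminating $(i,j)$ is a variable multiplication exactly when the tail of $i$ is an input.**

A *folding* $\sigma$ is a face elimination sequence without variable multiplications. This includes both the constant edge eliminations and the constant face eliminations considered in [19]. Its *size* is the number of intermediate vertices left in the line graph. For edge eliminations, this is the number of edges left in the DAG.

A vertex of $H$ *survives* $\sigma$ if it is the head of a remaining intermediate vertex. The size is at least the number of survivors. We write $\operatorname{opt}_\sigma(G)$ for the least cost of a complete sequence beginning with $\sigma$. The folding is *optimality preserving* if $\operatorname{opt}_\sigma(G)=\operatorname{opt}(G)$.

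The line graphs for different input maps differ only at their start vertices, and a folding never tests or changes the edges at those vertices. So $G(H,\iota)$ has the same foldings for every $\iota$, and we may speak of a folding of $H$.

## 3. The Cost of a Linear Block

### 3.1. Wirings

A *wire* is a triple $(x,v,w)$ of an input and two vertices of $H$. We say that it belongs to $x$ and runs from $v$ to $w$.

A set $F$ of wires is a *wiring* of $(H,\iota)$ if it meets the following condition. For every path $\pi$ from a source $s$ to a sink $t$, there are vertices $s=v_0,v_1,\dots,v_r=t$, in this order on $\pi$, with $(\iota(s),v_{q-1},v_q)\in F$ for all $q$. We say that these wires *cover* $\pi$.

**Proposition 1.** *A complete face elimination sequence for $G(H,\iota)$ with $C$ variable multiplications yields a wiring with at most $C$ wires. If the sequence begins with a folding $\sigma$, every wire ends at a vertex that survives $\sigma$.*

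*Proof.* For each variable elimination of a face $(i,j)$, record the wire $(\operatorname{tail}(i),\operatorname{head}(i),\operatorname{head}(j))$. Eliminations create no new heads, which proves the second claim.

Fix a path $\pi$ from $s$ to $t$. We maintain a path in the line graph from the start vertex of $\iota(s)$ to the end vertex of $t$. Its intermediate vertices $i_1,\dots,i_r$ will have two properties:

- their heads occur in this order on $\pi$;
- recorded wires of $\iota(s)$ lead from $s$ to $\operatorname{head}(i_1)$ through vertices of $\pi$, in order.

Initially we take $(\iota(s),s)$ followed by the edges of $\pi$.

If a face $(i_q,i_{q+1})$ is eliminated, replace its two vertices by $h$. For $q=1$ this records the wire from the old first head to the new one. For $q>1$ the first head is unchanged. If a vertex of our path is merged, replace it by the merged vertex. A vertex deleted for lack of neighbors is not on the updated path.

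At the end no face is left, so $r=1$ and $\operatorname{head}(i_1)=t$. □

### 3.2. Blocks from Monotone Systems

A *monotone system* $\Sigma$ consists of an acyclic digraph with node set $N$, a finite nonempty totally ordered domain $D_a$ for each node $a$, and a constraint $C_{ab}\subseteq D_a\times D_b$ for each arc $(a,b)$. We require

$$(i,j)\in C_{ab},\quad i'\le i,\quad j'\ge j\quad\Longrightarrow\quad(i',j')\in C_{ab}.$$

Pairs outside $C_{ab}$ are *forbidden*. The system is *reduced* if no arc $(a,b)$ is accompanied by a longer path from $a$ to $b$. We reserve the words node and arc for systems.

A set $B\subseteq N$ is *admissible* if

- it is closed under taking successors, and
- whenever a constraint within $B$ forbids some pair, each of its ends has a predecessor and a successor in $B$.

For $Z\subseteq B$, a *solution outside $Z$* chooses $p_a\in D_a$ for all $a\in B\setminus Z$ so that every constraint within $B\setminus Z$ holds. If there is one, $Z$ is a *release set*. Let $\tau(B)$ be the least size of a release set.

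Let $\Sigma$ be reduced, with $\nu$ nodes. Identify $D_a$, in order, with $\{1,\dots,r_a\}$. A *link* is an arc or a pair $(a,a)$. For each node $a$, the block $H(\Sigma)$ has a set $S_a$ of three sources, a set $T_a$ of three sinks, and a *track*

$$a_0\to a_1\to\dots\to a_{r_a+1}.$$

Thus $k=3\nu$. The remaining edges are as follows, where an arrow at a set stands for one edge per member.

1. For each node $a$: $S_a\to a_0$ and $a_{r_a+1}\to T_a$.
2. For each arc $(a,b)$: $S_a\to b_1$ and $a_{r_a}\to T_b$.
3. For each arc $(a,b)$ and each forbidden pair $(i,j)$: $a_{i-1}\to b_{j+1}$.
4. For each pair $(a,b)$ that is not a link: all nine edges $S_a\to T_b$.

The input map $\iota_B$ feeds every $S_a$ with $a\in B$ from a common input $x$. Every other source has an input of its own. A link $(a,b)$ is *active* if $a\in B$. Let $\rho$ be the number of active links, and put

$$\Gamma(B)=9\nu^2-3\rho .$$

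Folding everything would leave $9\nu^2$ edges. An active link can save three of these by routing its nine source–sink pairs through vertices kept on the tracks. The value $p_a$ will say which vertex is kept on track $a$. Releasing $a$ means keeping two vertices there, at the price of one multiplication.

Let $(a,b)$ be a link, $s\in S_a$ and $t\in T_b$. A path from $s$ to $t$ induces a walk from $a$ to $b$ in $\Sigma$. If $a=b$, acyclicity leaves only the path

$$s,\ a_0,\dots,a_{r_a+1},\ t. \tag{3.1}$$

If $a\neq b$, the walk is the single arc $(a,b)$, because $\Sigma$ is reduced. The paths are then exactly

$$s,\ a_0,\dots,a_{r_a},\ t, \tag{3.2}$$

$$s,\ b_1,\dots,b_{r_b+1},\ t, \tag{3.3}$$

$$s,\ a_0,\dots,a_{i-1},\ b_{j+1},\dots,b_{r_b+1},\ t\qquad\text{for forbidden }(i,j). \tag{3.4}$$

**Proposition 2.** *Let $B$ be admissible and $Z$ a release set. Constant edge eliminations reduce $H(\Sigma)$ to at most $\Gamma(B)+|Z|$ edges. Afterwards the Jacobian of $G(H(\Sigma),\iota_B)$ can be accumulated with one variable multiplication per remaining edge of the block.*

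*Proof.* Let $p$ be a solution outside $Z$. For $a\in B\setminus Z$ put $a^+=a^-=a_{p_a}$. For $a\in Z$ put $a^+=a_0$ and $a^-=a_{r_a+1}$. Keep these vertices and eliminate all other track vertices.

Call the following edges *wanted*:

- $S_a\to a^+$ and $a^-\to T_a$, for $a\in B$;
- $S_a\to b^-$ and $a^+\to T_b$, for each active arc $(a,b)$;
- $a^+\to a^-$, for $a\in Z$.

There are $6\rho+|Z|$ of them.

Consider an active link. Path (3.1) has become a path of wanted edges. Among the kept vertices, (3.2) contains only $a^+$, and (3.3) contains only $b^-$. Path (3.4) contains no kept vertex other than these two, and it contains at least one of them. This is clear if $a\in Z$ or $b\in Z$. Otherwise, missing both would mean $i\le p_a$ and $j\ge p_b$, and monotonicity would give $(i,j)\in C_{ab}$. Hence, for an active arc, every path from $s$ to $t$ now has one of the forms

$$(s,a^+,t),\qquad(s,b^-,t),\qquad(s,a^+,b^-,t). \tag{3.5}$$

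While some edge has a kept end and is not wanted, eliminate it. Use front elimination if its head is kept, and back elimination otherwise. Only constants are multiplied, and the process terminates.

After one such step, every path from a source to a sink is an old path, or an old path through the eliminated edge with one end of that edge omitted. The only unwanted edge in (3.5) is $(a^+,b^-)$, and omitting either end gives another form in (3.5). The path for a link $(a,a)$ is unaffected. Consequently no edge from $S_a$ to $T_b$ is ever created for an active link $(a,b)$.

The final block has at most $9(\nu^2-\rho)$ edges from sources to sinks, and all its other edges are wanted. The total is at most $\Gamma(B)+|Z|$.

Each source depends on one input, and each kept vertex depends only on $x$. Eliminating these vertices in topological order therefore costs one multiplication per edge of the block. □

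**Proposition 3.** *Let $B$ be admissible and let $F$ be a wiring of $(H(\Sigma),\iota_B)$. There is a release set $Z$ with*

$$|F|\ge\Gamma(B)+|Z|.$$

*Moreover, there is a solution $p$ outside $Z$ such that a wire ends at $a_{p_a}$ for every $a\in B\setminus Z$ that has a predecessor and a successor in $B$.*

*Proof.* Every source reaches every sink. A source with its own input therefore needs a wire of that input ending at each sink. If $a\in B$ and $(a,b)$ is not a link, each of the nine edges $S_a\to T_b$ needs a wire of $x$ with the same ends. These two cases give $9(\nu^2-\rho)$ distinct wires. All wires considered below belong to $x$ and are different from these.

An active link $(a,b)$ *owns* three kinds of wires:

- *direct* wires from $S_a$ to $T_b$;
- *entry* wires from $S_a$ to track $b$;
- *exit* wires from track $a$ to $T_b$.

No wire has two owners. Let $O$ be the number of owned wires. Let $I$ be the number of wires with both ends on the same track.

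Choose $s_a\in S_a$ and $t_a\in T_a$ independently and uniformly for all $a$. Select the owned wires whose source and sink ends are all chosen. Give a selected direct wire weight 9, and a selected entry or exit wire weight 3. The expected total weight is $O$. Fix a choice with total weight at most $O$.

Consider an active link $(a,b)$ with no selected direct wire. It has a selected entry wire, namely the first wire covering (3.1) or (3.3) from $s_a$ to $t_b$. It also has a selected exit wire, namely the last wire covering (3.1) or (3.2).

Call an active link *tight* if its selected wires are exactly one entry wire and one exit wire. A tight link has weight 6, and every other active link has weight at least 9. If $J$ active links are not tight, then $O\ge6\rho+3J$.

Let $Z$ contain both ends of each of these $J$ links, and each node of $B$ whose track contains both ends of a wire. Then $|Z|\le 2J+I$, and

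$$|F|\ \ge\ 9(\nu^2-\rho)+6\rho+3J+I\ \ge\ \Gamma(B)+|Z|.$$

It remains to find a solution outside $Z$. Let $a\in B\setminus Z$. Every active link at $a$ is tight, and no wire runs within track $a$. Path (3.1) from $s_a$ to $t_a$ is therefore covered by two wires that meet at a vertex $a_{p_a}$, where $0\le p_a\le r_a+1$. These are the only wire from $s_a$ to track $a$ and the only wire from track $a$ to $t_a$.

If $a$ has a successor $b$, the first wire covering (3.2) from $s_a$ to $t_b$ is not direct. It must end at $a_{p_a}$, so $p_a\le r_a$. If $a$ has a predecessor $c\in B$, the last wire covering (3.3) from $s_c$ to $t_a$ is not direct. It must start at $a_{p_a}$, so $p_a\ge1$.

Now let $(a,b)$ be an arc within $B\setminus Z$ whose constraint forbids some pair. By admissibility, $p_a\in D_a$ and $p_b\in D_b$. Path (3.3) from $s_a$ to $t_b$ is covered by two wires, and the second starts at $b_{p_b}$. So the unique wire from $s_a$ to track $b$ ends at $b_{p_b}$.

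Suppose that $(p_a,p_b)$ is forbidden, and take path (3.4) with $(i,j)=(p_a,p_b)$. Its first covering wire is not direct, so it ends at $a_{p_a}$ or at $b_{p_b}$. Neither vertex lies on the path, a contradiction.

Finally, reset to 1 any $p_a$ that lies outside $D_a$. Such a node lacks a predecessor or a successor in $B$, so its constraints within $B$ forbid nothing. □

Propositions 1–3 give the exact cost for every reduced system and admissible $B$:

$$\operatorname{opt}\bigl(G(H(\Sigma),\iota_B)\bigr)=\Gamma(B)+\tau(B). \tag{3.6}$$

### 3.3. Reading a Binary Number

The next system forces one domain value, and hence one retained vertex, to record $\ell$ choices.

Let $\ell\ge1$ and $\emptyset\ne L\subseteq\{0,\dots,2^\ell-1\}$. Let $L_j=\{\lfloor\alpha/2^{\ell-j}\rfloor:\alpha\in L\}$ be the set of $j$-bit prefixes, so that $L_0=\{0\}$.

The *reader* for $L$ has nodes $u_j,w_j$ with domain $L_j$ for $0\le j\le\ell$. The nodes $u_\ell$ and $w_\ell$ are identified and called $q$. For $1\le j\le \ell$ and $\beta\in\{0,1\}$, it also has nodes $e_j^\beta,d_j^\beta$ with domain $L_{j-1}$. This makes $6\ell+1$ nodes.

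Writing $p(a)$ for the integer chosen at $a$, the arcs and constraints are:

| arc | constraint |
|---|---|
| $u_{j-1}\to e_j^\beta$ | $p(u_{j-1})\le p(e_j^\beta)$ |
| $e_j^\beta\to u_j$ | $2p(e_j^\beta)+\beta\le p(u_j)$ |
| $w_j\to d_j^\beta$ | $p(w_j)\le 2p(d_j^\beta)+\beta$ |
| $d_j^\beta\to w_{j-1}$ | $p(d_j^\beta)\le p(w_{j-1})$ |

All these constraints are monotone. Give $u_j,e_j^\beta,d_j^\beta,w_j$ the *levels* $2j$, $2j-1$, $4\ell-2j+1$, $4\ell-2j$, respectively. Every arc raises the level by one, so the reader is reduced. Only $u_0$ lacks a predecessor and only $w_0$ lacks a successor. The constraints at these two nodes forbid nothing.

The *literal nodes* are $[z_j]=e_j^1$ and $[\neg z_j]=d_j^0$. For $z\in\{0,1\}^\ell$, put $\operatorname{val}(z)=\sum_j z_j2^{\ell-j}$. Let $Z_z$ consist of the $\ell$ nodes of the literals that are false under $z$.

**Proposition 4.** *The reader has a solution outside $Z_z$ if and only if $\operatorname{val}(z)\in L$. Every such solution has $p(q)=\operatorname{val}(z)$.*

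*Proof.* Neither $e_j^{z_j}$ nor $d_j^{z_j}$ lies in $Z_z$. A solution therefore satisfies

$$2p(u_{j-1})+z_j\le p(u_j),\qquad p(w_j)\le2p(w_{j-1})+z_j .$$

Starting from $p(u_0)=p(w_0)=0$, induction gives $\operatorname{val}(z)\le p(q)\le\operatorname{val}(z)$. In particular, $\operatorname{val}(z)\in L$.

Conversely, suppose that $\operatorname{val}(z)\in L$. Give $u_j$ and $w_j$ its $j$-bit prefix, and give $e_j^\beta$ and $d_j^\beta$ its $(j-1)$-bit prefix. The only violated constraints are $e_j^1\to u_j$ when $z_j=0$, and $w_j\to d_j^0$ when $z_j=1$. Each has an end in $Z_z$. □

In any block built from a system containing the reader, $v_\alpha$ denotes the vertex on the track of $q$ that represents $\alpha\in L$.

## 4. Three Lower Bounds

### 4.1. Rules That Inspect Only the Block

In $G(H,\iota)$, the numbers and categories of the edges at each vertex of $H$ do not depend on $\iota$. A rule that tests only such data, as those of [19, Algorithm 3] do, cannot distinguish input maps. To be optimality preserving on all graphs, it must therefore produce a folding that works for every $\iota$.

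**Theorem 1.** *Let $\ell\ge1$ and $k=30\ell+3$.*

*(a) There is a linear block $H$ with $k$ sources and $k$ sinks such that at least $2^\ell$ vertices survive every folding that is optimality preserving for all graphs $G(H,\iota)$.*

*(b) Any encoding of such blocks from which $\operatorname{opt}(G(H,\iota))$ can be recovered for every $\iota$ uses at least $2^\ell-1$ bits for some block.*

*Proof.* Start with the reader for a nonempty set $L$. For each literal node $\lambda$, add two nodes with one-element domains and arcs $\lambda''\to\lambda'\to\lambda$. The first arc forbids nothing and the second forbids everything. The new nodes are not reachable from the reader and have one outgoing arc each. So the resulting system $\Sigma_L$ is reduced. It has $10\ell+1$ nodes, which gives $k=30\ell+3$.

For $z\in\{0,1\}^\ell$, let $B_z$ contain all nodes except $\lambda'$ and $\lambda''$ for the true literals $\lambda$. This set is admissible. A release set must contain $\lambda$ or $\lambda'$ for each of the $\ell$ false literals. If it has size $\ell$, it contains nothing else, so its nodes in the reader lie in $Z_z$.

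By Proposition 4, $\tau(B_z)=\ell$ if $\operatorname{val}(z)\in L$, and $\tau(B_z)>\ell$ otherwise. Every solution outside a release set of size $\ell$ has $p(q)=\operatorname{val}(z)$.

(a) Take $L=\{0,\dots,2^\ell-1\}$ and $H=H(\Sigma_L)$. Let $\sigma$ be optimality preserving for all input maps, and fix $z$. By (3.6), $\sigma$ extends to a complete sequence of cost $\Gamma(B_z)+\ell$ for $G(H,\iota_{B_z})$.

Propositions 1 and 3 give a release set of size $\ell$ and a wire ending at $v_{\operatorname{val}(z)}$. This vertex survives $\sigma$. As $z$ varies, we obtain $2^\ell$ distinct survivors.

(b) Neither $\iota_{B_z}$ nor $\Gamma(B_z)$ depends on $L$. By (3.6), the optimal costs for these input maps determine $L$. There are $2^{2^\ell}-1$ choices of $L$, but only $2^{2^\ell-1}-1$ strings shorter than $2^\ell-1$ bits. □

For each single map $\iota_{B_z}$, Proposition 2 gives an optimality-preserving folding of size $O(k^2)$. One might therefore hope to do better by inspecting the whole graph.

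### 4.2. Polynomial-Time Folding

Let $\varphi$ be a CNF formula in variables $z_1,\dots,z_n$, with $m$ clauses of one to four literals each. Let $1\le\ell\le n$, and let $L$ be as in Section 3.3. Call $\alpha\in L$ *extendable* if $\alpha=\operatorname{val}(z_1,\dots,z_\ell)$ for some satisfying assignment.

An *exclusion* between nodes $a$ and $b$ consists of a new *relay* node $c$ with domain $\{0,1\}$ and arcs $a\to c\to b$. The first constraint demands $p(c)=1$ and the second demands $p(c)=0$. Both are monotone. Every release set contains one of $a,c,b$. If $a$ or $b$ is released, the remaining constraint can be met by the choice of $p(c)$.

To build $\Sigma(\varphi,L)$, start with the reader for $L$. Add literal nodes $[z_j],[\neg z_j]$ for $j>\ell$, and one *occurrence node* for each occurrence of a literal in $\varphi$. These nodes get one-element domains and distinct levels above $4\ell$. Add exclusions, directed from the lower level to the higher one, between

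1. $[z_j]$ and $[\neg z_j]$, for every $j$;
2. any two occurrence nodes of the same clause;
3. each occurrence node and the node of the complementary literal.

Finally, give each node that lacks a predecessor or a successor a new private one. The new node has a one-element domain, and its constraint forbids nothing. The set $N$ of all nodes is then admissible.

The system is reduced. Each added arc is the only arc entering its head or the only arc leaving its tail. An exclusion between reader nodes joins $e_j^1$ to $d_j^0$ and raises the level by at least two, so it cannot lie on a path parallel to a reader arc.

The system has $O(n+m)$ nodes, **however large $L$ is**. Put

$$H=H(\Sigma(\varphi,L)),\qquad \kappa=n+\sum_{K\text{ a clause}}(|K|-1),\qquad b=\Gamma(N)+\kappa .$$

The block $H$ can be built in time polynomial in $n+m+|L|$. It has $k=O(n+m)$ sources, and $b=O((n+m)^2)$.

**Proposition 5.** *If $L$ has an extendable element, then $\operatorname{opt}(G(H))\le b$. Conversely, every wiring for $G(H)$ with at most $b$ wires has a wire ending at $v_\alpha$ for some extendable $\alpha\in L$.*

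*Proof.* Take a satisfying assignment whose prefix lies in $L$. Release the $n$ false literal nodes. In each clause, release all occurrence nodes except one true occurrence. Every exclusion now has a released end, and Proposition 4 supplies values for the reader. This is a release set of size $\kappa$, so Proposition 2 gives the first claim.

For the converse, Proposition 3 gives a release set $Z$ with $|Z|\le\kappa$ and a solution $p$ outside it. Consider the following disjoint groups of nodes.

- For each variable, take its two literal nodes and their relay. At least one of these lies in $Z$.
- For each clause $K$, take its occurrence nodes and the relays between them. If $g$ of the occurrence nodes lie outside $Z$, this group contributes at least $|K|-g+\binom g2\ge|K|-1$ nodes to $Z$.

These lower bounds sum to $\kappa$. All of them are therefore attained, and $Z$ contains no node outside the groups.

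Set $z_j=0$ if $[z_j]\in Z$, and $z_j=1$ otherwise. Each variable group has only one released node, so every released literal is false.

Each clause has an unreleased occurrence node. The relay of its exclusion of type 3 is also unreleased, so the complementary literal is released and hence false. Thus $z$ satisfies $\varphi$.

The only released nodes of the reader are false literals. Proposition 4 gives $p(q)=\operatorname{val}(z_1,\dots,z_\ell)\in L$, and Proposition 3 gives a wire ending at $v_{p(q)}$. □

A small folding thus selects a short sublist of $L$ that still contains an extendable element, if $L$ has one. Repeating this selection decides satisfiability.

**Algorithm 1** (satisfiability by folding). *Given a 3-CNF formula $\varphi$ with $n$ variables and a folding routine, set $M=\{0\}$. For $\ell=1,\dots,n$, do the following.*

1. *Put $L=\{2\alpha,2\alpha+1:\alpha\in M\}$, and construct $H$ and $b$ from $\varphi$ and $L$.*
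2. *Form $G$ from $c$ disjoint copies of $H$ fed by one input, with $c$ as specified below. Apply the routine to $G$.*
3. *Let $M$ be the set of $\alpha\in L$ for which $v_\alpha$ survives in some copy. Reject if $M$ is empty.*

*At the end, accept if and only if $M$ contains a satisfying assignment.*

**Theorem 2.** *Consider deterministic polynomial-time algorithms that return a folding $\sigma$ for every one-input graph $G=G(H)$ whose block has $k$ sources and $k$ sinks.*

*(a) Fix $0<\varepsilon\le1$. If such an algorithm guarantees size $k^{O(1)}$ and*

$$\operatorname{opt}_\sigma(G)\le\operatorname{opt}(G)+\operatorname{opt}(G)^{1-\varepsilon},$$

*then $\mathrm P=\mathrm{NP}$.*

*(b) If such an algorithm is optimality preserving and guarantees size $2^{o(k)}$, then ETH fails.*

*Proof.* Run Algorithm 1 with $c=b^{\lceil1/\varepsilon\rceil}$ in case (a), and with $c=1$ in case (b). It never accepts an unsatisfiable formula. Suppose that $\varphi$ is satisfiable. We show by induction that $M$ always contains a prefix of a satisfying assignment. Initially it contains the empty prefix.

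After step 1, $L$ has an extendable element. Treating the copies one after another gives $\operatorname{opt}(G)\le cb$. In case (a) we have $c^\varepsilon\ge b>b^{1-\varepsilon}$, and hence $(cb)^{1-\varepsilon}<c$. In both cases, therefore,

$$\operatorname{opt}_\sigma(G)<c(b+1).$$

Proposition 1 gives a wiring with fewer than $c(b+1)$ wires, all ending at survivors. It restricts to disjoint wirings of the $c$ copies, and one of these has at most $b$ wires. By Proposition 5, an extendable element is retained in step 3. This proves correctness.

The survivors are found in polynomial time by replaying $\sigma$, and $|M|$ is at most the size of $\sigma$. Each round takes time polynomial in $n+m+|M|$.

In case (a), $G$ has polynomially many sources in $n+m$, regardless of $L$. Thus $|M|$ stays polynomial, and 3-SAT is decided in polynomial time.

In case (b), $G$ has $O(n+m)$ sources, so the total time is $2^{o(n+m)}$. By the sparsification lemma [11], such an algorithm for 3-SAT contradicts ETH. □

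### 4.3. Arbitrary Encodings

A preprocessor need not return a folding. To exclude other outputs, we use a theorem of Fortnow and Santhanam [7]. Suppose that a polynomial-time algorithm maps any list of formulas, each of length at most $n$, to a string of $n^{O(1)}$ bits. Suppose also that this string belongs to a fixed language exactly when some formula on the list is satisfiable. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time algorithm maps every pair $(G(H),b)$, where $H$ has $k$ sources and $k$ sinks, to a string of $k^{O(1)}$ bits that belongs to a fixed language exactly when $\operatorname{opt}(G(H))\le b$.*

*Proof.* After a polynomial-time conversion, we may assume that the given formulas are in 3-CNF over a common set of $n$ variables. Let $K_1,\dots,K_\ell$, with $\ell=O(n^3)$, be all clauses of one to three literals in these variables. Introduce new variables $z_1,\dots,z_\ell$, placed first in the variable order, and put

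$$\varphi=\bigwedge_{j=1}^\ell(\neg z_j\vee K_j).$$

Encode each given formula by the $\ell$-bit number that marks its clauses, and let $L$ be the set of these numbers. An element of $L$ is extendable exactly when its formula is satisfiable.

By Propositions 1 and 5, $\operatorname{opt}(G(H))\le b$ exactly when some given formula is satisfiable. The block is built in polynomial time and has $k=O(n^3)$, independently of the length of the list. The assumed algorithm would thus meet the hypothesis of [7]. □

Fomin and Golovach [6, Theorem 1] recently derived $\mathrm{NP}=\mathrm{coNP}$ from the same hypothesis for deterministic algorithms. With their result, the deterministic case of Theorem 3 holds under the assumption $\mathrm{NP}\ne\mathrm{coNP}$.

## 5. Conclusion: Scope and Further Observations

The program of [19] cannot be completed to a polynomial bound on the folded graph. This is impossible outright for rules confined to the linear block, and impossible in polynomial time unless $\mathrm P=\mathrm{NP}$. Already for functions of one variable, the choice of constant products to form is as hard as satisfiability.

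Our lower bounds on cost hold for all face elimination sequences, and the matching sequences use only edge eliminations. The theorems therefore remain true if both folding and accumulation are restricted to edge elimination.

There is also a consequence for scarcity [8, 15]. Forward mode on a folded one-input graph costs one multiplication per edge of the block. By Proposition 2 and (3.6), the least number of edges reachable from $H(\Sigma(\varphi,L))$ by edge eliminations equals $\operatorname{opt}(G(H))$. Hence Theorem 3 also holds for the minimum edge count problem under edge elimination, with the number of sources and sinks as parameter.

We have not used the propositions of [19], and one of them needs a correction. Its Proposition 3 asserts that front eliminating trivial edges into a vertex with one successor preserves optimality. Take inputs $x_1,x_2$ with variable edges to $v_1,\dots,v_d$, where $d\ge2$. Give each $v_i$ trivial edges to a vertex $u$ and to an output $y'$, and let $u$ have a single variable edge to an output $y$. Eliminating the $v_i$ and then $u$ takes two variable multiplications. After front eliminating the edges $(v_i,u)$, each of the $2d$ paths from an input to $y$ needs its own variable multiplication.

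Our results have several limits. They do not exclude polynomial-size foldings that lose a fixed factor in cost. They use constants other than $\pm1$, and they do not address the optimum over vertex eliminations alone. Theorems 1(a) and 2 do not cover transformations such as rerouting [8], which are not elimination sequences. Theorems 1(b) and 3 cover such transformations only when the original optimal cost, or the answer to the threshold question, can be recovered from their output.

## References

[1] M. Bentert, A. Crane, P. G. Drange, Y. Mizutani, and B. D. Sullivan, *Structural optimal Jacobian accumulation and minimum edge count are NP-complete under vertex elimination*, arXiv:2506.17521, 2025.

[2] P. Berman, *Relationship between density and deterministic complexity of NP-complete languages*, in Proc. ICALP, 1978.

[3] Y. Chen, J. Flum, and M. Müller, *Lower bounds for kernelizations and other preprocessing procedures*, Theory Comput. Syst., 48 (2011).

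[4] A. Crane, P. G. Drange, E. Friedman, P. D. Hovland, J. Hückelheim, A. Lyons, Y. Mizutani, M. Ottavy, and B. D. Sullivan, *An evaluation of vertex elimination strategies for algorithmic differentiation*, arXiv:2605.24280, 2026.

[5] M. Cygan, S. Kratsch, M. Pilipczuk, M. Pilipczuk, and M. Wahlström, *Clique cover and graph separation: New incompressibility results*, arXiv:1111.0570, 2011.

[6] F. V. Fomin and P. A. Golovach, *Kernelization lower bounds under NP ≠ coNP*, arXiv:2612.25558, 2026.

[7] L. Fortnow and R. Santhanam, *Infeasibility of instance compression and succinct PCPs for NP*, J. Comput. System Sci., 77 (2011), pp. 91–106.

[8] A. Griewank and O. Vogel, *Analysis and exploitation of Jacobian scarcity*, in Modeling, Simulation and Optimization of Complex Processes, Springer, 2005.

[9] A. Griewank and A. Walther, *Evaluating Derivatives*, 2nd ed., SIAM, Philadelphia, 2008.

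[10] Z. He, J. Li, and M. Wahlström, *Near-linear-time, optimal vertex cut sparsifiers in directed acyclic graphs*, arXiv:2011.13485, 2020.

[11] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[12] S. Kratsch, M. Pilipczuk, M. Pilipczuk, and M. Wahlström, *Fixed-parameter tractability of multicut in directed acyclic graphs*, arXiv:1202.5749, 2012.

[13] S. Kratsch and M. Wahlström, *Representative sets and irrelevant vertices: New tools for kernelization*, J. ACM, 67 (2020).

[14] R. Krauthgamer and I. Rika, *Mimicking networks and succinct representations of terminal cuts*, arXiv:1207.6246, 2012.

[15] V. Mosenkis and U. Naumann, *On optimality preserving eliminations for the minimum edge count and optimal Jacobian accumulation problems in linearized DAGs*, Optim. Methods Softw., 27 (2012).

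[16] U. Naumann, *Optimal accumulation of Jacobian matrices by elimination methods on the dual computational graph*, Math. Program., 99 (2004), pp. 399–421.

[17] U. Naumann, *Optimal Jacobian accumulation is NP-complete*, Math. Program., 112 (2008), pp. 427–441.

[18] U. Naumann and Y. Hu, *Optimal vertex elimination in single-expression-use graphs*, ACM Trans. Math. Software, 35 (2008).

[19] U. Naumann and J. Utke, *Optimality-preserving elimination of linearities in Jacobian accumulation*, Electron. Trans. Numer. Anal., 21 (2005), pp. 134–150.

[20] M. Pilipczuk and M. Wahlström, *Directed multicut is W[1]-hard, even for four terminal pairs*, ACM Trans. Comput. Theory, 10 (2018), article 13.
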